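\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Call}{\mathcal{C}_{\mathrm{all}}}
\newcommand{\Ccom}{\mathcal{C}_{\mathrm{com}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{The Minimax Cost of Coactive Learning from a Fallible Expert}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In coactive learning, a system proposes solutions to a sequence of problems and learns an expert's utility from the edits that the expert makes. We determine how much editing is unavoidable when the expert is fallible. The expert makes at most $b$ local edits per round. Each edit improves a linear utility by a margin, except that with probability $\eta$ the response is arbitrary. For inverse margin $D$ and every horizon $T\ge(D/\eta)^8$, the minimax number of edits per round is
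\[
\Theta\Big(b\,\min\Big\{1,\ \eta\Big(1+\frac{D}{b\ln T}\Big)^{2/3}\Big\}\Big).
\]
We also find the minimax rate for learners that, like the Perceptron, fix a weight vector and pass it to a solver. With single edits and polynomial horizons, such learners tolerate noise only up to about $1/D$, while the optimal learner tolerates about $D^{-2/3}$. Above that level, every learner can be forced to pay constant cost per round for $\exp(\Omega(\eta^{3/2}D))$ rounds. The optimal learner runs a local search in which a random committee of hypotheses must approve every move. It visits few solutions, but it stores exponentially many hypotheses.
\end{abstract}

\section*{Introduction}

Suppose that a planner drafts one delivery route after another, and a dispatcher touches up each draft before it is used. The edits take time, but they also reveal what the dispatcher wants, so later drafts should need fewer of them. Learning from such feedback is called \emph{coactive learning} \cite{sj}. Goetschalckx, Fern and Tadepalli \cite{gft} studied experts who make only local improvements and may stop before reaching an optimum. They measured a learner by the number of edits it causes.

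Real experts sometimes make edits that are not improvements. The known analyses charge each such error according to its size \cite{sj,gft}. Let $D$ be the ratio between the scale of the utility and the smallest gain for which the expert will edit. One bad edit can undo about $D$ good ones. If errors occur with probability $\eta$, the known bound on the average cost is therefore of order $\eta D$, which is vacuous for single edits once $\eta>1/D$. Goetschalckx et al.\ left open both lower bounds on the cost and the question of how to use the cost robustly. In particular, it was not known whether this fragility belongs to the algorithms or to the problem.

For an example of the difficulty, consider packing a kit from many kinds of items. One kind in a hundred is very valuable, and the others are mild nuisances. If the proposed kit is well stocked, the expert removes a random item, which is an improvement about 99 times in 100. If it is poorly stocked, the expert adds a large random batch, which very probably contains enough valuable items to be an improvement too. This expert is nearly always right without ever consulting the utility, so the edits teach nothing. The learner has to propose a kit on which the routine is unusually likely to fail, and such kits are exponentially hard to guess.

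We show that this example is the worst case, and that it leads to the factor $D^{2/3}$ in place of $D$. No rule for updating a single weight vector attains this factor. Our learner attains it by searching for a solution at which every possible edit would contradict some of its hypotheses.

The closest earlier work on this kind of noise is that of Emamjomeh-Zadeh and Kempe \cite{ek}, whose feedback is also arbitrary with a fixed probability. They tolerate any noise rate below $1/2$ when correct feedback follows a shortest path to the target in a known undirected graph. An improving edit need not follow such a path, and our lower bound shows that their conclusion then fails. Alon, Moran and Moran \cite{amm} use a Condorcet-type construction to show that, when sorting $n$ items from counterexamples, each adversarial lie costs order $n$ queries. Our expert is more constrained, since it must be right with high probability at whatever solution is proposed. Recent work on online inverse optimization obtains optimal dimension-dependent regret \cite{gupta} and bounds that degrade with the total size of the errors \cite{sakaue}. Those learners commit to a weight vector, so our lower bound for that class applies to their cost.

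Our main contribution is the minimax average cost, up to universal constants, as a joint function of the margin, the noise rate, the expert's budget and the horizon. We give it both for arbitrary learners and for learners that commit to a weight vector. We also show that the exponent $2/3$ governs how soon the proposals stop being improvable when the expert is attentive. The results concern the expert's effort. Our learners do not run in time polynomial in $D$.

\section*{Problem Setup}

A problem consists of a finite nonempty set of solutions, a feature vector $\phi(y)\in\mathbb{R}^d$ for each solution $y$, and a set of operators. An operator takes a solution to a \emph{neighbor}, and one application is an \emph{edit}. The expert's utility is $w^*\cdot\phi(y)$ for a fixed unknown vector $w^*$. As in \cite{gft}, $\kappa>0$ is the least gain that justifies an edit.

\begin{assumption}[Bounded Norms]
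All solutions have $\|\phi(y)\|\le R$, and $\|w^*\|\le W$, in the Euclidean norm.
\end{assumption}

We put $D=RW/\kappa$ and rescale so that $R=W=1$ and $\kappa=1/D$.

In round $t=1,\dots,T$ the environment chooses a problem $x_t$, possibly adaptively, and the learner proposes a solution $y_t$. The expert returns a \emph{response} $p_t$, which the learner observes. A response at $y$ is a path of at most $b$ edits starting from $y$, where the integer $b$ is the expert's budget. The empty path means acceptance. The \emph{steps} of a response are the vectors $a=\phi(z')-\phi(z)$ for its edits $z\to z'$, so $\|a\|\le2$. A response is \emph{sound} if $w^*\cdot a\ge\kappa$ for each of its steps. In particular, the empty response is sound.

\begin{assumption}[Fallible Local Expert]
Conditionally on everything that precedes it, including $x_t$, $y_t$ and the learner's coins, the response $p_t$ is sound with probability at least $1-\eta$.
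\end{assumption}

For $\eta=0$ this is the local improvement assumption of \cite{gft}, with a budget as in their ranking experiment. The cost of round $t$ is the number of edits $C_t=|p_t|$. Every edit is counted, whether or not it is an improvement.

We call a learner \emph{committed} if it announces a vector $q_t$ before $x_t$ is chosen and leaves the choice of $y_t$ to a black-box solver. The solver may return any local optimum of $q_t\cdot\phi$, meaning any solution with no strictly better neighbor. The four algorithms of \cite{gft} are committed. For a deterministic update rule the announcement reveals nothing, since the environment can compute $q_t$.

Let $\Call$ be the minimax value of the expected average cost $\frac1T\E\sum_{t=1}^TC_t$. The learner may be randomized and knows $D,b,\eta,T$ and $d$. The worst case is taken over all dimensions and all environments satisfying Assumptions 1 and 2. Let $\Ccom$ be the same value for committed learners.

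\section*{Learning Algorithms}

Both of our learners keep a finite list of hypotheses $u$ in the unit ball, with positive weights $\omega(u)$. Initially the list holds the zero vector with weight one. We write $\mu$ for the normalized weights and $\Pi$ for projection onto the unit ball.

A hypothesis $u$ \emph{rejects} a response $p$ if $u\cdot a<\kappa/2$ for some step $a$ of $p$. Let $r(u,p)\in\{0,1\}$ indicate rejection. We would like a solution at which every nonempty response is rejected by a sizable share of the hypotheses. The kit example shows that there may be none. We therefore require this only within a subpopulation, whose mass $\delta$ may be very small.

\begin{definition}[Certificate]
A $(\delta,\tau)$-certificate for a solution $y$ is a function $f$ from hypotheses to $[0,1]$ such that $\E_{u\sim\mu}f(u)=\delta$ and
\[
\E_{u\sim\mu}\big[f(u)\,r(u,p)\big]\ \ge\ \delta\tau|p|\qquad\text{for every response $p$ at $y$.}
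\]
\end{definition}

The requirement is cost-sensitive: a longer response must contradict proportionally more weight.

Algorithm 1 is the update shared by the two learners. It combines multiplicative weights \cite{lw} with the device of running copies of a mistake-bounded learner on guessed subsequences \cite{bps}. Only the hypotheses selected by $f$ put weight at stake. The two learners differ in how they find a solution with a certificate.

\begin{algorithm}[ht]
\caption{CertifiedUpdate(certificate $f$, response $p$)}
\begin{algorithmic}
\FOR{each hypothesis $u$ listed at the start of the round}
\STATE $\omega(u):=\omega(u)\,2^{f(u)(\eta-r(u,p))}$
\FOR{each step $a$ of $p$}
\STATE append the child $\Pi(u+\kappa a/8)$ with weight $\omega(u)/(bT)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent{\bf Committee Search (CS).}
For an integer $k\ge1$, set
\begin{equation}\label{eq:cs}
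\tau=\frac1{2kb},\qquad n=\Big\lceil\frac{32D}{\sqrt k}\Big\rceil,\qquad \delta=\frac{e^{-2\tau n}}{4kn}.
\end{equation}
Whether $y$ has a certificate is a linear feasibility problem involving only the solutions within $b$ edits of $y$. If it has none, Lemma 2 gives a distribution $\pi_y$ on the responses at $y$ such that
\begin{equation}\label{eq:dual}
\E_{p\sim\pi_y}|p|=1\quad\text{and}\quad\mu(X_y)<\delta,\qquad\text{where }X_y=\big\{u:\ \E_{p\sim\pi_y}r(u,p)>\tau\big\}.
\end{equation}
We fix $\pi_y$ as a function of $y$, $\mu$ and the problem alone. Algorithm 2 follows these distributions and gives a veto to each member of a committee sampled from $\mu$. Sampling a committee to find an informative query goes back to \cite{sos}. Here the committee steers a local search and is replaced at regular intervals.

\begin{algorithm}[ht]
\caption{CommitteeSearch(distribution $\mu$, any initial solution $y$)}
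\begin{algorithmic}
\LOOP
\STATE start a session: draw $U_1,\dots,U_k$ independently from $\mu$
\FOR{$j=1,\dots,n$}
\STATE if $y$ has a $(\delta,\tau)$-certificate $f$, return $(y,f)$
\STATE if some $U_i$ lies in $X_y$, abort this session and start the next one from $y$
\STATE draw $p$ from $\pi_y$ conditioned on no $U_i$ rejecting $p$
\STATE move $y$ to the endpoint of $p$
\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\medskip\noindent{\bf Smoothed Mode (SM).}
This learner is committed. It considers the sum of $j$ independent draws from $\mu$, for a suitable $j$ between $k$ and $2k$, and smooths the law of this sum with a Gaussian. It announces a mode $q$ of the resulting density. Lemma 4 gives the details and shows that a single function $f$ certifies every local optimum of $q\cdot\phi$ in every problem.

\section*{Cost Bounds}

The earlier result to compare with is the noisy Perceptron bound in Appendix B of \cite{gft}. For $b=1$, Assumption 2 turns it into an expected average cost of $O(D/\sqrt T+\eta D)$. Our main theorem determines the optimal noise term. It is proved in Appendix A.

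\begin{theorem}
Let $D\ge2$, $1\le b\le D/2$, $0<\eta\le1/2$ and $T\ge(D/\eta)^8$. Under Assumptions 1 and 2, with universal implied constants,
\begin{align*}
\text{all learners:}\qquad \Call&=\Theta\Big(b\,\min\Big\{1,\ \eta\Big(1+\frac{D}{b\ln T}\Big)^{2/3}\Big\}\Big),\\
\text{committed learners:}\qquad \Ccom&=\Theta\Big(b\,\min\Big\{1,\ \eta\Big(1+\frac{D}{\sqrt{\ln T}}\Big)\Big\}\Big).
\end{align*}
The upper bounds are attained by CS and SM, respectively. The first lower bound holds even if the same problem is posed in every round. For $b=1$, the second holds even if the solver returns a global optimum.
\end{theorem}

Consider first single edits. The Perceptron is within a factor $O(\sqrt{\ln T})$ of the best committed learner, so a better update rule can gain little. Giving up commitment gains a power of $D$. For instance, when $\eta=D^{-3/4}$ and $T=\lceil D^{14}\rceil$, every committed learner can be forced to pay $\Omega(1)$ per round, whereas CS pays $O(D^{-1/12})$.

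The theorem also limits what any learner can achieve. For $b=1$, the minimax cost stays at a constant until $\ln T$ reaches order $\eta^{3/2}D$. An expert who is right 99\% of the time can therefore keep editing for a number of rounds exponential in $D$. This is not a weakness of local search. In the hard problem, exact optimization is trivial. Moreover, CS matches the lower bound while testing only $O(D)$ solutions per round in expectation, each through its $b$-edit neighborhood.

The exponent has a short informal explanation. Certificates built from committees of size $k$ lead to a cost of about $\eta kb$. A committee's average is within $1/\sqrt k$ of the population mean, so it must approve about $D/\sqrt k$ edits before the population also gains. Every $b$ edits of the search reveal about $1/k$ nats about any one member, and a horizon $T$ can pay for about $\ln T$ nats. The balance $D/(bk^{3/2})=\ln T$ gives the rate.

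Assumption 2 allows the expert to overlook improvements, so Theorem 1 does not promise that the proposals become locally optimal. Appendix B treats an expert who rarely overlooks one, with a gap between useful and useless edits. There the number of improvable proposals is $\exp(\Theta(\eta^{3/2}D))$, up to polynomial and logarithmic factors.

\section*{Conclusions}

We have determined the editing effort that a fallible local expert can be forced to spend, for every horizon beyond a polynomial initial period. With single edits and polynomial horizons, the critical noise rate is $D^{-2/3}$ up to logarithmic factors. The customary design, in which a learned weight vector is passed to a solver, has critical rate $1/D$. The improvement comes from choosing the proposal with the whole population of hypotheses and the current problem in view.

Two questions remain. The first is computational. Hypotheses more than $16D^2$ generations from the initial one can be dropped without affecting our proof, but this still leaves $(bT)^{O(D^2)}$ of them. We do not know whether a polynomial-time learner can attain the exponent $2/3$. The second concerns short horizons: we have not optimized the condition $T\ge(D/\eta)^8$.

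\section*{Appendix A: Proof of Theorem 1}

We first show that certificates yield low cost. We then construct certificates for each learner, and finally prove the lower bounds.

\medskip\noindent{\bf The update.}

\begin{lemma}
Suppose that every proposal $y_t$ has a $(\delta,\tau)$-certificate $f_t$ for the current weights, and that the learner updates by Algorithm 1. Then
\[
\frac1T\,\E\sum_{t=1}^TC_t\ \le\ \frac2\tau\Big(\eta+\frac{17D^2\ln(2bT)}{\delta T}\Big).
\]
\end{lemma}

\begin{proof}
Let $\omega_t$ be the weights at the start of round $t$, and let $Z_t$ be their sum. For $s\in[0,1]$, convexity gives $2^s\le1+s$ and $2^{-s}\le1-s/2$. Hence
\begin{equation}\label{eq:bet}
2^{f(\eta-r)}\le1+\eta f-fr/2\qquad(f\in[0,1],\ r\in\{0,1\}).
\end{equation}
By the certificate property, reweighting multiplies the total weight by at most $1+\delta\eta-\delta\tau C_t/2$. Adding children multiplies it by at most $1+1/T$. Thus
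\begin{equation}\label{eq:total}
\ln Z_{T+1}\le1+\delta\eta T-\frac{\delta\tau}2\sum_{t=1}^TC_t .
\end{equation}

For a lower bound we follow one line of descent, starting from $u_1=0$. Call round $t$ a \emph{correction} if $p_t$ is sound and $u_t$ rejects it. In that case some step $a$ of $p_t$ has $(w^*-u_t)\cdot a\ge\kappa/2$, and we let $u_{t+1}$ be the child $\Pi(u_t+\kappa a/8)$. In all other rounds $u_{t+1}=u_t$. At a correction,
\begin{equation}\label{eq:perc}
\|u_{t+1}-w^*\|^2\le\|u_t-w^*\|^2-\frac\kappa4(w^*-u_t)\cdot a+\frac{\kappa^2\|a\|^2}{64}\le\|u_t-w^*\|^2-\frac{\kappa^2}{16}.
\end{equation}
So there are at most $16D^2$ corrections.

Let $\xi_t$ indicate that $p_t$ is not sound. Outside corrections, $r(u_t,p_t)\le\xi_t$. At a correction $\xi_t=0$, the rejection costs a factor of at most $2$, and passing to the child costs a factor $bT$. In every round, therefore,
\[
\ln\frac{\omega_{t+1}(u_{t+1})}{\omega_t(u_t)}\ \ge\ f_t(u_t)(\eta-\xi_t)\ln2-\mathbf 1\{\text{correction}\}\ln(2bT).
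\]
The number $f_t(u_t)\ge0$ is determined before the response, so the first term has nonnegative expectation by Assumption 2. It follows that
\[
\E\ln Z_{T+1}\ge\E\ln\omega_{T+1}(u_{T+1})\ge-16D^2\ln(2bT).
\]
Combining this with \eqref{eq:total} and $1\le D^2\ln(2bT)$ proves the lemma.
\end{proof}

\noindent{\bf Committee Search.}
Fix a problem and a finitely supported distribution $\mu$ on the unit ball, and use the parameters \eqref{eq:cs}. The next lemma applies the minimax theorem over measures of bounded density, as in the hard-core lemma \cite{imp}.

\begin{lemma}
If $y$ has no $(\delta,\tau)$-certificate, then some distribution $\pi_y$ on the responses at $y$ satisfies \eqref{eq:dual}.
\end{lemma}

\begin{proof}
Let $F$ be the nonempty compact convex set of functions $f$ with values in $[0,1]$ and $\E_\mu f=\delta$. The empty response never violates the certificate inequality. So each $f\in F$ violates it at some nonempty response, of which there are finitely many. By the minimax theorem, there is a distribution $\pi'$ on nonempty responses such that
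\[
\E_{p\sim\pi'}\E_{u\sim\mu}[f(u)r(u,p)]<\delta\tau\ell\quad\text{for all }f\in F,\qquad\text{where }\ell=\E_{\pi'}|p|\ge1.
\]
Let $\pi_y$ draw from $\pi'$ with probability $1/\ell$ and return the empty response otherwise. Then $\E_{\pi_y}|p|=1$, and $\E_\mu[f(u)\,\E_{\pi_y}r(u,p)]<\delta\tau$ for all $f\in F$. If $\mu(X_y)\ge\delta$, the function $f=\delta\,\mathbf 1_{X_y}/\mu(X_y)$ belongs to $F$ and contradicts this inequality.
\end{proof}

The following lemma is the main step. Its proof compares the search with a run from which one member is left out, a type of comparison familiar from fingerprinting codes \cite{tardos}.

\begin{lemma}
From any initial solution, Algorithm 2 almost surely returns a solution with a $(\delta,\tau)$-certificate. In expectation it performs at most $81D$ certificate tests.
\end{lemma}

\begin{proof}
Condition on the past and consider one session. It ends in one of three ways: it succeeds, it aborts, or it completes $n$ moves. A move along the empty response counts as a move.

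\emph{Moves have expected length at least $1/2$.}
When a move is made from $y$, no member lies in $X_y$. The $\pi_y$-probability $A$ that no member rejects therefore satisfies $A\ge1-k\tau\ge1/2$. Given the committee and the earlier moves, the expected length of the move is
\[
\frac1A\,\E_{\pi_y}\big[|p|\,\mathbf 1\{\text{no member rejects }p\}\big]\ \ge\ 1-bk\tau=\frac12 .
\]

\emph{The session aborts with probability at most $1/4$.}
Put $X_y=\emptyset$ when $y$ has a certificate. The \emph{reduced} session has the same start and parameters, but uses only the members $U_2,\dots,U_k$. Its trajectory is independent of $U_1$.

Fix the committee and a sequence of $j<n$ responses that the full session can follow as its first $j$ moves. The reduced session does not stop before making these moves either. At each of them, the full session chooses $p$ with probability $\pi_y(p)/A$. The reduced session chooses it with probability $\pi_y(p)/A'$, where $A'$ is the $\pi_y$-probability that none of $U_2,\dots,U_k$ rejects. Since $U_1\notin X_y$, we have $A'\le A+\tau\le(1+2\tau)A$. So the sequence is at most $e^{2\tau n}$ times as likely in the full session as in the reduced one.

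Sum over the sequences whose endpoint $y$ has $U_1\in X_y$, and average over the committee. In the reduced session the result is at most $\delta$, by independence and $\mu(X_y)<\delta$. In the full session it is therefore at most $e^{2\tau n}\delta$. A union bound over the $k$ members and the $n$ values of $j$ bounds the abort probability by $kn\,e^{2\tau n}\delta=1/4$.

\emph{The session makes progress unless it is likely to succeed.}
Let $\theta$ be its success probability, and let $\Lambda$ be the total number of edits it follows. It completes $n$ moves with probability at least $3/4-\theta$, so $\E\Lambda\ge(n/2)(3/4-\theta)$.

Put $\bar u=\E_\mu u$ and $\bar U=\frac1k\sum_iU_i$, and let $\Delta$ be the change of $\phi(y)$ over the session. No member rejects any move, so $\bar U\cdot\Delta\ge\kappa\Lambda/2$. Since $\|\Delta\|\le2$,
\[
\bar u\cdot\Delta\ \ge\ \kappa\Lambda/2-2\|\bar U-\bar u\|.
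\]
The members are independent and lie in the unit ball, so $\E\|\bar U-\bar u\|\le1/\sqrt k\le\kappa n/32$. Therefore
\begin{equation}\label{eq:progress}
\E[\bar u\cdot\Delta]\ \ge\ \frac{\kappa n}4\Big(\frac34-\theta\Big)-\frac{\kappa n}{16}=\frac{\kappa n}4\Big(\frac12-\theta\Big).
\end{equation}

\emph{Summing over sessions.}
Let $J\le\infty$ be the index of the successful session, and fix an integer $M$. Over the first $\min\{J,M\}$ sessions, the quantities $\bar u\cdot\Delta$ telescope to at most $2$. The conditional success probabilities of these sessions have expected sum $\Pr(J\le M)\le1$. Hence \eqref{eq:progress} gives
\[
2\ \ge\ \frac{\kappa n}4\Big(\frac12\,\E\min\{J,M\}-1\Big).
\]
Letting $M\to\infty$ yields $\E J\le16D/n+2$. Each session performs at most $n$ tests, and $n\,\E J\le16D+2n\le80D+2\le81D$.
\end{proof}

For the first upper bound of the theorem, take $k=\lceil(64D/(b\ln T))^{2/3}\rceil$. Then
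\[
2\tau n=\frac n{kb}\le\frac{32D}{bk^{3/2}}+1\le\frac{\ln T}2+1,
\qquad kn\le32D\sqrt k+k=O(D^{4/3}).
\]
Thus $1/\delta=O(D^{4/3}\sqrt T)$. Since $b\le D\le T$, Lemmas 1 and 3 bound the expected average cost by
\[
4kb\,\Big(\eta+O\big(D^{10/3}\ln T/\sqrt T\big)\Big).
\]
The second term in parentheses is $O(\eta)$, because $D^{10/3}/\eta\le(D/\eta)^{10/3}\le T^{5/12}$. The average cost is therefore $O(\eta kb)$. It is also at most $b$, which gives the stated bound.

\medskip\noindent{\bf Smoothed Mode.}

\begin{lemma}
Let $k\ge1$ be an integer, $\tau=1/(4kb)$ and $\delta=\exp(-32D^2/k^2)$. For every finitely supported $\mu$ on the unit ball, there are a vector $q$ and a function $f$ such that, in every problem, $f$ is a $(\delta,\tau)$-certificate for every local optimum of $q\cdot\phi$.
\end{lemma}

\begin{proof}
Put $\sigma^2=k^2\kappa^2/32$, so that $\delta=e^{-1/\sigma^2}$, and let $g(z)=\exp(-\|z\|^2/(2\sigma^2))$. For independent draws $U_i\sim\mu$, define
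\[
V_j=U_1+\dots+U_j,\qquad H_j(z)=\E\,g(V_j-z),\qquad M_j=\max_zH_j(z).
\]
The maximum exists because $H_j$ is positive, continuous and vanishes at infinity. We have $M_k\le1$. Jensen's inequality at $z=\E V_{2k}$ gives $M_{2k}\ge e^{-k/\sigma^2}=\delta^k$. So some $j\in\{k+1,\dots,2k\}$ has $M_j\ge\delta M_{j-1}$.

Let $q$ maximize $H_j$, and put $f(u)=\delta H_{j-1}(q-u)/M_j$. Then $0\le f\le1$ and $\E_\mu f=\delta$. Let $P^*$ be the law of $(U_1,\dots,U_j)$ with density $g(V_j-q)/M_j$ relative to $\mu^j$. Under $P^*$, each $U_i$ has density $f/\delta$ relative to $\mu$.

The second derivative of $H_j$ at $q$ in any direction $a$ is nonpositive. Written out, this says
\[
\E_{P^*}\big(a\cdot(V_j-q)\big)^2\le\sigma^2\|a\|^2 .
\]
Let $p$ be a nonempty response at a local optimum of $q\cdot\phi$, and let $a$ be its first step. Then $q\cdot a\le0$. If no $U_i$ rejects $p$, then $a\cdot(V_j-q)\ge k\kappa/2$. By Markov's inequality, this has $P^*$-probability at most $16\sigma^2/(k^2\kappa^2)=1/2$. By symmetry and a union bound,
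\[
\frac1\delta\,\E_\mu[f(u)r(u,p)]=P^*(U_1\text{ rejects }p)\ge\frac1{2j}\ge\frac1{4k}\ge\tau|p|.\qedhere
\]
\end{proof}

Take $k=\lceil8D/\sqrt{\ln T}\rceil$, so that $\delta\ge T^{-1/2}$. Lemma 1 bounds the expected average cost by
\[
8kb\,\Big(\eta+O\big(D^2\ln T/\sqrt T\big)\Big)=O(\eta kb).
\]
Together with the trivial bound $b$, this is the second upper bound.

\medskip\noindent{\bf Lower bounds.}
As in statistical query lower bounds \cite{kearns}, we find answers that ignore the target and are valid for almost every target. We use the Chernoff bounds for a binomial or hypergeometric variable $X$ with mean $\lambda$ \cite{hoeffding}:
\[
\Pr(X\le(1-\gamma)\lambda)\le e^{-\gamma^2\lambda/2}\quad(0<\gamma<1),\qquad\Pr(X\ge2\lambda)\le e^{-\lambda/3}.
\]

\begin{lemma}
Let $k\ge2$ be an integer, $L\ge\ln k$, $1\le T\le e^L/8$ and $\epsilon=\min\{1,\eta k/2\}$.
\begin{enumerate}
\item[(a)] If $390\,bk^{3/2}L\le D$, then $\Call\ge\epsilon b/2$, even with one repeated problem.
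\item[(b)] If $49k\sqrt L\le D$ and $b\le D/2$, then $\Ccom\ge\epsilon b/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build instances with $\kappa=1$ in which the largest feature norm times the norm of the utility vector is at most $D$. They rescale to the normalization of the problem setup.

Let $d=\lceil64kL\rceil\le65kL$. Choose a set $K\subseteq[d]$ of valuable items by including each item independently with probability $1/k$. Put $v_i=2k-1$ for $i\in K$ and $v_i=-1$ otherwise. Call $S\subseteq[d]$ \emph{typical} if
\[
\frac{3|S|}{4k}\le|K\cap S|\le\frac{2|S|}k .
\]
A fixed set with $|S|\ge d/2$ has $|S|/k\ge32L$, so it fails to be typical with probability at most $2e^{-L}$. If $[d]$ is typical, then $\|v\|^2\le d+8kd\le9kd$.

In each part we define a \emph{blind} response of length $b$, whose law does not depend on $K$. It is associated with a set $S$ of size at least $d/2$. If $S$ is typical, the blind response will be sound with probability at least $1-2/k$.

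\emph{Construction for (a).}
The solutions are the vectors $y\in\{0,\dots,2b\}^d$, with $\phi(y)=y$ and utility $v\cdot y$. If $[d]$ is typical, the product of the norms is at most
\[
2b\sqrt d\cdot3\sqrt{kd}\le390\,bk^{3/2}L\le D.
\]
Let $h=\lceil24k\ln k\rceil\le d/2$. An operator either lowers one coordinate by one or raises $h$ distinct coordinates by one, staying within the grid.

If at least $d/2$ coordinates have $y_i\ge b$, let $S$ be the set of these coordinates. The blind response picks $i\in S$ uniformly and lowers it $b$ times. Each edit gains $1$ unless $i\in K$, which has probability at most $2/k$ when $S$ is typical.

Otherwise let $S=\{i:y_i<b\}$. The blind response picks a uniform $h$-subset $B\subseteq S$ and raises it $b$ times. Each edit gains the integer $2k|K\cap B|-h$, which is at least $1$ unless $|K\cap B|\le h/(2k)$. When $S$ is typical, the mean of $|K\cap B|$ is at least $3h/(4k)$. The Chernoff bound with $\gamma=1/3$ then bounds the failure probability by $e^{-h/(24k)}\le1/k$.

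\emph{Construction for (b).}
Add a coordinate $0$ with $v_0=b$, and let $q$ be the announced vector. If at least $d/2$ indices $i\in[d]$ have $q_i\ge0$, let $S$ be the set of these indices and take the directions $-e_i$ for $i\in S$. Otherwise let $S=\{i\in[d]:q_i<0\}$ and take the single direction $\mathbf 1_S/\sqrt{|S|}$.

The problem has a root with feature vector $0$. For each direction $a$ there is a path of $b$ edits leaving the root, whose $j$th solution has features $a+(j-1)e_0/b$. All directions have $q\cdot a\le0$, so the solver may return the root. When $b=1$, the root is even a global optimum. If $[d]$ is typical, the squared product of the norms is at most $2(585k^2L+b^2)\le D^2$.

The blind response follows a uniformly chosen path. Every edit after the first gains $1$. Suppose that $S$ is typical. In the first case, the first edit gains $1$ with probability at least $1-2/k$. In the second case, it gains $(2k|K\cap S|-|S|)/\sqrt{|S|}\ge\sqrt{|S|}/2\ge1$.

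\emph{The expert.}
The blind expert gives the blind response with probability $\epsilon$ and accepts otherwise. The actual expert does the same when the current set $S$ is typical. When it is not, the actual expert makes one sound edit if there is one, and accepts otherwise. The actual expert satisfies Assumption 2, because $2\epsilon/k\le\eta$.

Run any learner against both experts with the same coins. In the run against the blind expert, the sets $S_1,\dots,S_T$ are independent of $K$. Let $G_t$ be the event that $[d],S_1,\dots,S_t$ are all typical. Then
\[
\Pr(G_t)\ge1-2(T+1)e^{-L}\ge1/2.
\]
On $G_t$ the two runs agree through round $t$. Also, $G_t$ is independent of the expert's coin in round $t$. The cost against the actual expert therefore satisfies $\E[C_t\mathbf 1_{G_t}]\ge\epsilon b/2$. Summing over $t$ and averaging over $K$, some fixed $K$ for which $[d]$ is typical gives expected average cost at least $\epsilon b/2$.
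\end{proof}

To finish, put $L=\ln(8T)$. Take $k=\lfloor(D/(390\,bL))^{2/3}\rfloor$ in (a) and $k=\lfloor D/(49\sqrt L)\rfloor$ in (b). In both cases $k\le D\le T$, so $\ln k\le L$ whenever $k\ge2$. Lemma 5 then gives the stated lower bound.

If $k<2$, the stated rate is $O(\eta b)$. Take a problem with two solutions that are neighbors of each other, and an expert who makes $b$ edits with probability $\eta$ and accepts otherwise. This forces average cost $\eta b$ and completes the proof of Theorem 1. \qed

\section*{Appendix B: Bounds for Attentive Experts}

Here we ask how long it takes until the proposals need no further improvement. Call a solution \emph{improvable} if some edit gains at least $\kappa$. We strengthen the model as follows.

\begin{assumption}[Attentive Expert]
Every edit gains either at least $\kappa$ or at most $0$. With conditional probability at least $1-\eta$, the response $p_t$ is sound and, if $y_t$ is improvable, also nonempty.
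\end{assumption}

The first condition holds, for example, when utilities are integer multiples of $\kappa$. The learner below uses only the first edit of each response, so no budget is needed and it inspects only immediate neighbors.

\begin{theorem}
Let $D\ge2$ and $0<\eta\le1/32$, and suppose that Assumptions 1 and 3 hold. Let $I$ be the number of improvable proposals in $T$ rounds.
\begin{enumerate}
\item[(a)] If every solution has at most $N$ neighbors, some learner achieves
\[
\E I=O\big(D^3\eta^{-2}\ln(2NT)\big)\cdot\exp\big(O(\eta^{3/2}D)\big).
\]
\item[(b)] Let $L=\eta^{3/2}D/2100$. If $L\ge\ln(3/\eta)$, then on one repeated problem every learner can be forced to have $\E I\ge\frac12\min\{T,\lfloor e^L/8\rfloor\}$.
\end{enumerate}
\end{theorem}

A sound response has at most $2D$ edits, and it is empty unless the proposal is improvable. So the total effort in sound responses is at most $2DI$. By (a), for large $D$ this effort is polynomial in $D$ and logarithmic in $NT$ at all noise rates up to order $(\ln D/D)^{2/3}$. By (b), no larger order is possible.

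\begin{proof}
{\bf Upper bound.}
Truncate each response to its first edit, and use Algorithm 2 with $b=1$ and $k=\lfloor1/(32\eta)\rfloor$. Then $\tau\ge16\eta$ and $1/\delta=O(D/\eta)\exp(O(\eta^{3/2}D))$.

Say that $u$ \emph{predicts acceptance} if it rejects every single edit at $y_t$, and that it predicts an edit otherwise. Let $\alpha$ be the $\mu$-mass predicting acceptance, and put $\chi=\mathbf 1\{\alpha\le1/2\}$. Let $m(u)\in\{0,1\}$ indicate that $u$ mispredicts whether $p_t$ is empty. The learner multiplies each weight by
\[
2^{-m(u)}B(u),\qquad\text{where }B(u)=2^{\chi f_t(u)(\eta-r(u,p_t))}.
\]
For every step $a$ from $y_t$ to a neighbor, it then appends the two children $\Pi(u\pm\kappa a/8)$, each with weight $\omega(u)/(2NT)$.

We again follow a line of descent from $u_1=0$. Now call round $t$ a correction if some step $a$ from $y_t$ satisfies
\[
w^*\cdot a\ge\kappa\ \text{ and }\ u_t\cdot a<\kappa/2,\qquad\text{or}\qquad w^*\cdot a\le0\ \text{ and }\ u_t\cdot a\ge\kappa/2 .
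\]
This event is determined before the response. At a correction we pass to the child in direction $a$ in the first case and $-a$ in the second. Otherwise $u_{t+1}=u_t$. By \eqref{eq:perc}, there are at most $16D^2$ corrections.

Let $\Phi_t=\ln(Z_t/\omega_t(u_t))$, so that $\Phi_t\ge0$ and $\Phi_1=0$. All weight multipliers lie in $[1/4,2]$. Hence a correction increases $\Phi$ by at most $1/T+\ln(16NT)$. In any other round,
\[
\Phi_{t+1}-\Phi_t\le\frac1T+\ln Q-\ln B(u_t),\qquad\text{where }Q=\E_{u\sim\mu}\big[B(u)\,2^{m(u_t)-m(u)}\big].
\]
In such a round, $u_t$ rejects no sound response, so $\ln B(u_t)$ has nonnegative conditional expectation. Moreover, $u_t$ predicts an edit exactly when $y_t$ is improvable. So $m(u_t)=1$ has conditional probability at most $\eta$.

Let $\rho$ be the $\mu$-mass whose prediction differs from that of $u_t$. By \eqref{eq:bet} and the certificate property,
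\[
Q\le
\begin{cases}
1-\rho/2+\chi\delta\,(\eta-\tau|p_t|/4)&\text{if }m(u_t)=0,\\
1+\rho+2\chi\delta\eta&\text{if }m(u_t)=1.
\end{cases}
\]
Let $I_t$ indicate that $y_t$ is improvable. If $I_t=1$ and $m(u_t)=0$, then $|p_t|=1$. Using $\ln Q\le Q-1$, $\eta\le1/32$ and $\tau\ge16\eta$, the conditional expectation of $\ln Q$ is at most
\[
-\rho/4+\chi\delta\eta\,(2-3I_t).
\]
This is at most $-\delta\eta I_t$ in every case:
\begin{itemize}
\item If $I_t=0$, then $\rho=1-\alpha$. Either $\chi=0$, or $\rho/4\ge1/8\ge2\delta\eta$.
\item If $I_t=1$, then $\rho=\alpha$. Either $\chi=1$, or $\rho/4>1/8\ge\delta\eta$.
\end{itemize}
Summing over the rounds and counting the corrections separately gives
\[
\E I\le16D^2+\frac{1+16D^2\ln(16NT)}{\delta\eta},
\]
which proves (a).

{\bf Lower bound.}
We may assume $e^L\ge8$. Use the construction of Lemma 5(a) with $b=1$ and $k=\lceil2/\eta\rceil\le3/\eta$, for the first $\min\{T,\lfloor e^L/8\rfloor\}$ rounds. Then $\epsilon=1$, $L\ge\ln k$ and $390k^{3/2}L\le D$.

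All gains are integers. When $S$ is typical, the blind response is nonempty and is sound with probability at least $1-\eta$, so the proposal is improvable. When $S$ is not typical, the actual expert makes a sound edit whenever one exists. Assumption 3 therefore holds. Finally, $y_t$ is improvable on the event $G_t$, which has probability at least $1/2$. Summing over $t$ and averaging over $K$ proves (b).
\end{proof}

\end{document}
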